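\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Error Rectification for Noisy Quantum Learning by Cutting and Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma, Su and Deng showed that the heavy Fourier coefficients of a Boolean function can be located from logarithmically many noisy quantum Fourier samples, and deduced that a classical client can verify a noisy quantum learner. We give a short proof of their theorem with a different algorithm: cut the cube along coordinates as long as both halves keep many samples, then take a bitwise majority vote in each piece. The analysis needs only union bounds and the Chernoff bound, and it treats independent and correlated bit flips at once. We recover the original sample complexity, list size and space bound, tolerate twice the noise, and reduce the running time to nearly linear in the size of the data. The consequences for agnostic parity learning and its classical verification are proved in full.
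\end{abstract}

\maketitle

Quantum examples can reveal structure that appears hard to extract from classical ones. The basic tool is quantum Fourier sampling (QFS) \cite{BV,BJ}, which outputs a parity with probability equal to its squared correlation with the target function. Within the framework of interactive proofs for learning \cite{GRSY}, Caro \textit{et al.} \cite{Caro} showed how a classical client can profit from QFS performed by an untrusted server. On a noisy device, however, a constant error rate per qubit leaves only an exponentially small fraction of the outputs intact, so counting repeated outcomes no longer identifies the important parities.

Ma, Su and Deng \cite{MSD} met this difficulty with an error-rectification theorem, on which their learning and verification results rest. It states that, at flip rate $\eta\le\theta/10$, a list of at most $2/\theta$ strings containing every $n$-bit string of probability at least $\theta$ can be computed from $O(\theta^{-2}\log n)$ noisy samples. Their algorithm grows candidate prefixes bit by bit, in the manner of Refs.~\cite{GL,KM}. At each length it assigns every sample to the nearest candidate, ranks the candidates and prunes them. The proof is an induction on the length, supported by an inequality for binomial tails and a lemma on empirical distributions. Correlated flips are handled by a second estimate, at rate $\theta/20$.

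For independent flips, the same task was studied as the enumeration version \cite{BIMP} of population recovery \cite{DRWY,WY}. That literature allows any flip rate below $1/2$. It gives quasipolynomial time for general distributions \cite{BIMP} and, by a considerably longer argument, polynomial time for distributions of small support \cite{DST}. When there is a single string to find, bitwise majority voting is the standard solution \cite{CSS,BPZ}. Voting within clusters has been proposed for several strings \cite{PBZ,GCB}, and Ref.~\cite{GCB} gives a sufficient condition on a cluster for its vote to be correct.

In this paper, we show that a greedy partition into subcubes supplies clusters that work, and that this proves the theorem of Ref.~\cite{MSD} in a few lines. The partition has few pieces, so each piece is defined by few coordinates, and the noise seldom touches so few coordinates. Two older ideas lie behind the argument. That few strings are told apart by few coordinates goes back to Bondy \cite{Bondy}, and was brought to population recovery by Wigderson and Yehudayoff \cite{WY}. Splitting a data set until each part can safely be averaged is the principle of the multifilter of Diakonikolas, Kane and Stewart \cite{DKS}. Our contribution is the proof of Theorem~\ref{T1}. The applications follow Refs.~\cite{Caro,MSD} and are included to make the account complete.

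\textit{Notation and setting.}---
Let $\X=\{0,1\}^n$ with $n\ge2$. For $f:\X\to\{0,1\}$, put $g=1-2f$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat g(s)=\mathbb{E}_x[g(x)\chi_s(x)]$, where $x$ is uniform and $s\cdot x$ is taken modulo $2$. Parseval's identity gives $\sum_s\hat g(s)^2=1$. The loss of the parity $s$ is
\begin{equation}\label{loss}
 \ell_f(s)=\Pr_x[f(x)\ne s\cdot x]=\tfrac12\bigl(1-\hat g(s)\bigr).
\end{equation}
Agnostic parity learning asks for an \emph{$\eps$-optimal} parity, meaning an $s_0$ with $\ell_f(s_0)\le\min_s\ell_f(s)+\eps$.

A random example is a pair $(x,f(x))$ with $x$ uniform. A quantum example is the state $2^{-n/2}\sum_x|x,f(x)\rangle$. Hadamard gates on all its qubits produce
\begin{equation}\label{qfs}
 \frac1{\sqrt2}\Bigl(|0,0\rangle+\sum_s\hat g(s)|s,1\rangle\Bigr).
\end{equation}
QFS measures this state and keeps the first $n$ bits if the last bit is $1$. This happens with probability $1/2$ and yields a sample from $p_0(s)=\hat g(s)^2$.

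A \emph{subcube of codimension $d$} is a subset of $\X$ obtained by fixing $d$ coordinates. The symbol $\tilde O$ suppresses factors polylogarithmic in the number of samples. The proofs use two textbook tail bounds \cite{MU}. The Chernoff bound says that a binomial variable $Z$ of mean at least $\mu$ satisfies $\Pr[Z\le(1-a)\mu]\le\e^{-a^2\mu/2}$ for $0<a<1$. Hoeffding's inequality says that an average of $m$ independent $\pm1$ variables differs from its mean by more than $\gamma$ with probability at most $2\e^{-m\gamma^2/2}$.

\textit{QFS under noise.}---
Let $p_0$ be any distribution on $\X$. A \emph{noisy sample} $t$ is obtained by drawing $s$ from $p_0$ and passing it through a fixed, unknown channel. Different samples are independent. The noise has \emph{strength $\eta$} if
\begin{equation}\label{noise}
 \Pr[t_i\ne s_i\mid s]\le\eta\quad\text{for all $s$ and $i$.}
\end{equation}
Independent flips at rate $\eta$ are one example, but the flips may also be correlated and may depend on $s$. The next theorem therefore contains both Theorem~1 of Ref.~\cite{MSD} and the extension in its Supplementary Materials.

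\begin{theorem}\label{T1}
Let $\theta,\delta\in(0,1)$ and $r=\lfloor2/\theta\rfloor$, and let the noise have strength $\eta\le\theta/5$. Given
\[
 k=\Bigl\lceil\frac{120}{\theta}\Bigl(r\ln(2n)+\ln\frac1\delta\Bigr)\Bigr\rceil
  =O\Bigl(\frac{\log(n/\delta)}{\theta^2}\Bigr)
\]
noisy samples, a deterministic classical algorithm outputs a set $L$ of at most $r$ strings which, with probability at least $1-\delta$, contains $H=\{s:p_0(s)\ge\theta\}$. It uses time $\tilde O(nk)$ and space $O(nk)$.
\end{theorem}

\begin{proof}
Call a subset of $\X$ \emph{crowded} if at least $\theta k/2$ of the $k$ samples lie in it. The algorithm is as follows.
\begin{quote}
Start with the single cell $\X$. While some cell can be cut along a coordinate into two crowded halves, cut it. Then output, for each cell, the bitwise majority of its samples, with ties resolved to $0$.
\end{quote}
The cells are disjoint and crowded, so there are at most $r$ of them and $|L|\le r$. At most $r-1$ cuts were made, so each cell is a subcube of codimension at most $r-1$.

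We claim that, with probability at least $1-\delta$,
\begin{equation}\label{key}
 \begin{gathered}
 \text{every subcube of codimension at most $r$}\\
 \text{that meets $H$ is crowded.}
 \end{gathered}
\end{equation}
Fix such a subcube $Q$ and a string $s\in Q\cap H$. A sample lands in $Q$ whenever $s$ is drawn and none of the fixed coordinates of $Q$ is flipped. By Eq.~\eqref{noise}, this has probability at least $\theta(1-r\eta)\ge3\theta/5$. By the Chernoff bound with $a=1/6$, $Q$ fails to be crowded with probability at most $\e^{-\theta k/120}\le\delta/(2n)^r$. The whole cube is always crowded. Every other $Q$ is described by $r$ conditions of the form $x_i=b$, repetitions allowed, so there are at most $(2n)^r$ of them. A union bound proves the claim.

Assume \eqref{key}. Let $s\in H$, let $C$ be the final cell containing $s$, and let $i$ be any coordinate. The subcube $\{x\in C:x_i=s_i\}$ contains $s$ and has codimension at most $r$, so it is crowded. The rest of $C$ is not crowded, since otherwise $C$ would have been cut. Hence the majority value of bit $i$ in $C$ is $s_i$. This holds for every $i$, so $C$ outputs $s$, and $H\subseteq L$.

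\textit{Time and space.} For $i=1,\dots,n$ in turn, cut along $i$ all cells that can be so cut. One sweep suffices, because a cell that cannot be cut along $i$ has no subcube that can. If each sample carries the label of its cell, then each coordinate costs $O(k)$ operations on labels and counters, and the same holds for the vote. There are at most $2^n$ cells, so the samples, labels and output occupy $O(nk)$ bits. The $2r$ counters occupy $O(r\log k)=O(k)$ bits, since $r^2\le k$.
\end{proof}

The running time is $\tilde O(n\log(n/\delta)/\theta^2)$, against $\tilde O(n^2\log(n/\delta)/\theta^3)$ in Ref.~\cite{MSD}. Moreover, the event \eqref{key} concerns a family of subcubes fixed before sampling, so it does no harm that the cells depend on the data. The prefix search needs additional care at the corresponding step, because its candidates are computed from the same samples that are then treated as independent when matched to them.

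Once a list is available, random examples supply the coefficients. Given a set $L$ of at most $r$ strings and an accuracy $\gamma$, draw $k'=\lceil2\gamma^{-2}\ln(4r/\delta)\rceil$ fresh examples $(x^{(j)},f(x^{(j)}))$ and set
\begin{equation}\label{est}
 \tilde g(s)=\frac1{k'}\sum_{j=1}^{k'}g(x^{(j)})\chi_s(x^{(j)})\quad(s\in L),
\end{equation}
with $\tilde g(s)=0$ for $s\notin L$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{acc}
 |\tilde g(s)-\hat g(s)|\le\gamma\quad\text{for all }s\in L.
\end{equation}

\begin{corollary}\label{C1}
Let $f:\X\to\{0,1\}$ and $\eps,\delta\in(0,1)$. From $O(\eps^{-4}\log(n/\delta))$ QFS samples with noise of strength $\eta\le\eps^2/5$ and $O(\eps^{-2}\log\frac{2}{\eps\delta})$ random examples, a classical algorithm computes a function $\tilde g$ with at most $2/\eps^2$ nonzero values such that $\|\tilde g-\hat g\|_\infty\le\eps$ with probability at least $1-\delta$. It uses time $\tilde O(n\eps^{-4}\log(n/\delta))$ and space $O(n\eps^{-4}\log(n/\delta))$.
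\end{corollary}

\begin{proof}
Obtain $L$ from Theorem~\ref{T1} with $\theta=\eps^2$ and failure probability $\delta/2$, and use Eq.~\eqref{est} with $\gamma=\eps$. With probability at least $1-\delta$, both $H\subseteq L$ and Eq.~\eqref{acc} hold. The error is then at most $\eps$ on $L$, and equals $|\hat g(s)|<\eps$ off $L$. Evaluating Eq.~\eqref{est} takes time $\tilde O(nrk')$ and space $O(nr+r\log k')$, within the stated bounds.
\end{proof}

Depolarizing noise is covered as well. Single-qubit depolarizing channels commute with the Hadamard gates, so in the model of Ref.~\cite{MSD} they amount to independent flips, at some rate $\eta_{\rm eff}$, of all $n+1$ measured bits. By Eq.~\eqref{qfs}, a retained sample is then distributed as follows: draw $s$ from $p_0$, replace it by the zero string with probability $\eta_{\rm eff}$, and flip each bit with probability $\eta_{\rm eff}$. This is noise of strength $2\eta_{\rm eff}$, so Theorem~\ref{T1} applies when $\eta_{\rm eff}\le\theta/10$.

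\textit{Agnostic parity learning under noise.}---
By Eq.~\eqref{loss}, a good parity is one with a nearly maximal coefficient. Corollary~\ref{C1} thus gives Theorem~2 of Ref.~\cite{MSD}.

\begin{theorem}\label{T2}
Under the hypotheses of Corollary~\ref{C1}, and with the same samples, time and space, a classical algorithm outputs an $\eps$-optimal parity with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Output a maximizer $s_0$ of $\tilde g$ over $\X$. To find one, compare the strings of $L$ and one string outside $L$, if there is any. If $\|\tilde g-\hat g\|_\infty\le\eps$, then for every $s$,
\begin{equation}\label{opt}
 \hat g(s_0)\ge\tilde g(s_0)-\eps\ge\tilde g(s)-\eps\ge\hat g(s)-2\eps,
\end{equation}
and Eq.~\eqref{loss} gives $\ell_f(s_0)\le\ell_f(s)+\eps$.
\end{proof}

\textit{Classical verification under noise.}---
Now let the quantum examples belong to an untrusted prover, while the verifier has only random examples. As in Refs.~\cite{Caro,MSD}, the target is promised to lie in the class $F_\tau$ of functions whose nonzero coefficients all satisfy $|\hat g(s)|\ge\tau$. The verifier uses the test of Caro \textit{et al.} \cite{Caro}, which checks that a proposed list carries all the Fourier weight.

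\begin{theorem}\label{T3}
Let $\tau,\eps,\delta\in(0,1)$. There is a one-round protocol with classical messages between an efficient classical verifier $V$, using $O((\tau^{-6}+\eps^{-2})\log\frac2{\tau\delta})$ random examples, and an efficient prover $P$, using $O(\tau^{-4}\log(n/\delta))$ noisy QFS samples, with the following properties for every $f\in F_\tau$.
\begin{itemize}
\item \textbf{Completeness:} If the noise has strength $\eta\le\tau^2/5$, then with probability at least $1-\delta$, $V$ accepts $P$ and outputs an $\eps$-optimal parity.
\item \textbf{Soundness:} Against any prover, including an unbounded one that knows $f$, the probability that $V$ accepts and outputs a parity that is not $\eps$-optimal is at most $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\theta=\tau^2$, so that $H$ is exactly the support of $\hat g$. The protocol has two steps.
\begin{itemize}
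\item \textbf{Step 1:} $P$ sends the list $L$ given by Theorem~\ref{T1} with failure probability $\delta/2$. $V$ rejects unless the message is a set of at most $2/\tau^2$ strings in $\X$.
\item \textbf{Step 2:} $V$ computes $\tilde g$ from Eq.~\eqref{est} with $\gamma=\min\{\eps,\tau^3/6\}$. If $\|\tilde g\|_2\ge1-\tau^2/4$, it accepts and outputs a maximizer of $\tilde g$ over $\X$. Otherwise it rejects.
\end{itemize}
The examples are drawn after $L$ is fixed, so Eq.~\eqref{acc} holds with probability at least $1-\delta/2$ whatever the prover does. Assume that it holds, and let $\hat g_L$ equal $\hat g$ on $L$ and zero elsewhere. In the Euclidean norm,
\[
 \|\tilde g-\hat g_L\|_2\le\gamma\sqrt{|L|}\le\sqrt2\,\tau^2/6<\tau^2/4 .
\]
If $H\not\subseteq L$, then $\|\hat g_L\|_2\le\sqrt{1-\tau^2}\le1-\tau^2/2$, so $V$ rejects. If $H\subseteq L$, then $\hat g_L=\hat g$ has norm $1$, so $V$ accepts. In that case $\|\tilde g-\hat g\|_\infty\le\eps$, and the output is $\eps$-optimal by Eq.~\eqref{opt}. This proves soundness. Completeness follows because the honest list contains $H$ with probability at least $1-\delta/2$.
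\end{proof}

The prover could equally send its raw samples and let $V$ compute $L$, as in Ref.~\cite{MSD}. Theorem~\ref{T3} contains Theorem~3 of that paper as it is formally stated and proved in the Supplementary Materials, with $\eta\le\tau^2/10$. The main text there prints the noise level as $O(\eps^2)$, although its protocol also applies error rectification at $\theta=\tau^2$. The printed form follows from Theorem~\ref{T3} when $\eps=O(\tau)$; neither that proof nor ours gives it for larger $\eps$.

\textit{Discussion.}---
The noise enters our argument only through the bound $\theta(1-r\eta)$ on the probability of a subcube. Under the general assumption \eqref{noise}, the resulting threshold is optimal up to a constant factor. To see this, let $t$ have independent bits, each equal to $1$ with probability $\theta$. Fix a coordinate $j$, and let $s$ be the unit vector $e_j$ if $t_j=1$, and $s=t$ otherwise. This joint law defines a distribution $p_0$ with $p_0(e_j)=\theta$ and a channel $s\mapsto t$ of strength $\theta$. The law of $t$ does not depend on $j$. An algorithm that succeeds at strength $\theta$ must therefore list each $e_j$ with probability at least $1-\delta$, and its expected list size is at least $(1-\delta)n$, however many samples it takes. Passing beyond $\eta=O(\theta)$ with a short list thus requires further assumptions on the noise, such as the independence used in Refs.~\cite{BIMP,WY,DST}. It would be interesting to know whether the polynomial-time result of Ref.~\cite{DST} also admits a short combinatorial proof.

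\end{document}
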